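# The Right Power of Uncertainty in Model Predictive Task Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive task sampling (MPTS) draws a pool of tasks, scores each by its predicted risk plus a multiple of the predictive standard deviation $\sigma$, and evaluates only the top scorers. The predictor therefore learns only from its own selections. We ask whether $\sigma$ is the right bonus for this loop. For Lipschitz risks on $d$-dimensional identifiers and an exact Bayesian predictor, we determine the worst-case selection regret of the bonus $\gamma\sigma^p$, up to logarithms, for every $\gamma\ge0$ and $p\in[1,2]$. The answer depends on the number $m$ of discarded candidates. Put $q=d+2$ for frozen risks and $q=d+3$ for moving risks. A tuned bonus is rate-optimal exactly when $p\ge 2m/(m+q)$. Hence the standard deviation bonus is either unnecessary ($m\le q$) or insufficient at every weight ($m>q$), while a variance bonus is always rate-optimal. Under margin anti-concentration the dichotomy for $\sigma$ persists, with a shifted threshold that we also determine.

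## 1 Introduction

Robust adaptation trains a learner on its hardest tasks, and finding those tasks is expensive. Wang et al. [1] reduce this cost with MPTS. A risk predictive model (RPM) ranks $\hat B$ random candidates, and only the top $B$ are evaluated. These evaluations are also the RPM's only training data, so a task wrongly judged easy may never be examined again.

MPTS guards against this by adding $\gamma\sigma$ to the predicted risk. It also regards a large pool as a source of exploration. Yet performance degrades when the pool is large [1, 2]. Qu et al. [2] show that the selected tasks concentrate as $\hat B\to\infty$, and Wen et al. [3] bound the RPM's error for independently sampled training tasks. Neither analysis gives a learning rate for an RPM that chooses its own data.

### 1.1 Discarded candidates limit free exploration

Let $m=\hat B-B$. If $m+1$ candidates fall in a region, at least one of them must be evaluated. A region of probability $u$ thus receives at least $u^{m+1}$ evaluations per iteration on average, whatever the scores.

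This work asks how much of the necessary exploration this effect supplies, and which bonus supplies the rest. To isolate the acquisition rule, we give the RPM the true prior and exact inference.

### 1.2 Risk landscapes and selection regret

Identifiers are uniform on $\mathcal T=[0,1]^d$, equipped with the sup-norm, and $|A|$ denotes the measure of $A$. Fix $B,m\ge1$. Iteration $t=1,\dots,n$ has three steps.

1. The environment draws a risk landscape $L_t:\mathcal T\to[0,1]$, representing the task risks of the current learner. Its law may depend on all earlier landscapes, pools, selections and outcomes.
2. A fresh pool $\tau_{t,1},\dots,\tau_{t,\hat B}$ is drawn independently and uniformly.
3. The sampler selects a set $S_t$ of $B$ candidates. It observes their risks with independent $\mathcal N(0,1)$ noise.

The history $H_{t-1}$ consists of the earlier pools, selections and outcomes. The sampler sees only this history and the current pool.

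**Definition 1 (Selection Regret).** Let $S_t^*$ be a Top-$B$ subset of the pool under $L_t$. The selection regret is $\frac1n\sum_t\mathbb E r_t$, where
$$r_t=\frac1B\Big(\sum_{i\in S_t^*}L_t(\tau_{t,i})-\sum_{i\in S_t}L_t(\tau_{t,i})\Big).$$

This is the tail risk missed by predicting instead of evaluating the whole pool.

## 2 Results

The findings concern the following family of acquisition rules. Section 4 gives the formal statements.

**Definition 2 (Power Bonus).** Let $\mu_t(\tau)$ and $\sigma_t(\tau)$ be the conditional mean and standard deviation of $L_t(\tau)$ given $H_{t-1}$. For $\gamma\ge0$ and $p\in[1,2]$, the $(\gamma,p)$-sampler selects the Top-$B$ candidates under
$$f_t=\mu_t+\gamma\sigma_t^{\,p}.$$
The weight $\gamma$ may depend on $n$. MPTS uses $p=1$.

### 2.1 The standard deviation bonus is unnecessary or insufficient

The best possible worst-case regret is $n^{-1/q}$, up to logarithms. When $m\le q$, ranking by the posterior mean alone attains it. When $m>q$, the rule $\mu_t+\gamma\sigma_t$ misses it by a power of $n$ for every $\gamma$. A small weight overlooks improbable risk peaks in regions that look easy. A large weight misranks ordinary tasks.

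### 2.2 A sharp critical power restores optimality

A higher power concentrates the bonus on unusually uncertain tasks. Some weight makes $\gamma\sigma^p$ rate-optimal if and only if
$$p\ \ge\ \frac{2m}{m+q}.$$
In particular, $p=2$ is the only power in $[1,2]$ that works for every pool size.

**Table 1. Exponent $a$ of the worst-case regret $n^{-a}$ when $m>q$.** The example takes moving risks with $d=2$, $B=16$, $\hat B=32$, the sizes of the sinusoid benchmark in [1].

| Bonus | Exponent | Example |
|---|---|---|
| None, or $\gamma\sigma$ with constant $\gamma$ | $\frac{d+1}{q+dm}$ | 0.081 |
| $\gamma\sigma$ with the best $\gamma$ | $\frac13\big(\frac2q+\frac{d+1}{q+dm}\big)$ | 0.160 |
| $n^{1/q}\sigma^2$ (optimal) | $\frac1q$ | 0.200 |

### 2.3 Anti-concentration moves the threshold

The analysis in [1] assumes that near-ties are rare. Such a condition improves the rates but preserves the dichotomy of Section 2.1.

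For example, suppose that risks move and their values have a bounded density. If $d\le3$, no bonus is needed for any $m$. If $d\ge4$, no bonus is needed for $m\le(d-1)(d+3)/(d-3)$, and no multiple of $\sigma$ suffices for larger $m$.

## 3 Discussion

The robustness level of MPTS is set by the ratio $B/\hat B$, but its exploration exponent is set by the difference $\hat B-B$. Without a margin condition, squaring the bonus restores the optimal rate using only statistics that MPTS already computes.

These are asymptotic worst-case results for fixed $d,B,m$ and a weight held constant during the run. The hard priors are not Gaussian. The lower bounds concern selection regret rather than the final risk of a particular learner. We do not analyze variational approximation error, or the mixture with uniform sampling that [1] uses in reinforcement learning.

## 4 Methods

### 4.1 Assumptions and Regret Laws

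**Assumption 1 (Lipschitz Landscapes).** Every $L_t$ is 1-Lipschitz.

**Assumption 2 (Frozen or Moving Risks).** In the frozen case, $L_t=L_1$ for all $t$, and we put $D=2$. In the moving case, $\|L_{t+1}-L_t\|_\infty\le1/n$, and we put $D=3$.

Under Assumptions 1 and 2 of [1], the moving case corresponds to a learning rate of order $1/n$.

**Assumption 3 (Margin Anti-Concentration).** For some $\kappa\in(0,1]$, every interval $I$ of length $s$ satisfies $|\{L_t\in I\}|\le\rho s^\kappa$.

Here $\rho$ is fixed and exceeds a constant depending on $d$. The case $\kappa=1$ implies the pairwise condition in [1]. We write $\kappa=0$ when Assumption 3 is dropped.

Let $R_n(\gamma,p)$ be the supremum, over admissible environments, of the regret of the $(\gamma,p)$-sampler. Let $R_n^*$ be the supremum of the least regret achievable by a sampler that knows the environment's law. Put
$$q=d+D,\qquad \varepsilon=n^{-1/q},\qquad \delta=n^{-1/(q+dm)},\qquad \varphi(x)=\frac{x}{(1+\gamma x^{p-1})^{2/p}}.$$
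Note that $(\varepsilon/\delta)^{q/m}=\delta^d$.

Throughout, $n$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ depend only on $d,B,m,\kappa,\rho$ unless stated otherwise. The symbol $\approx$ also allows a power of $\log n$.

**Theorem 1 (Regret Law for Power Bonuses).** Under Assumptions 1 and 2, $R_n^*\approx\varepsilon$. Uniformly in $\gamma\ge0$ and $p\in[1,2]$,
$$R_n(\gamma,p)\ \approx\ \varepsilon+\min\{1,\gamma\varepsilon^p\}+\max_{\varepsilon\le x\le\delta}\varphi(x)\Big(\frac{\varepsilon}{x}\Big)^{q/m}.\tag{1}$$

The three terms measure unavoidable estimation error, over-exploration, and risk hidden in rarely evaluated regions.

**Corollary 1 (Critical Power).** Under Assumptions 1 and 2, fix $p\in[1,2]$. If $p\ge2m/(m+q)$, then $R_n(\varepsilon^{1-p},p)\approx R_n^*$. Otherwise $\inf_\gamma R_n(\gamma,p)\ge n^{\zeta}R_n^*$ for some $\zeta>0$. Moreover,
$$R_n(\gamma,1)\approx\varepsilon+\min\{1,\gamma\varepsilon\}+\frac{\delta^{d+1}}{(1+\gamma)^2}.\tag{2}$$

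**Theorem 2 (Dichotomy under a Margin).** Under Assumptions 1–3, $R_n^*\approx\varepsilon^{1+\kappa}$. For each fixed $\gamma\ge0$, with constants also depending on $\gamma$,
$$R_n(\gamma,1)\approx\varepsilon^{1+\kappa}+\delta^{d+1+\kappa m}.$$
If $m(d-\kappa D)\le q(d-\kappa)$, then $R_n(0,1)\approx R_n^*$. Otherwise $\inf_\gamma R_n(\gamma,1)\ge n^\zeta R_n^*$ for some $\zeta>0$.

### 4.2 Local Resolution of the Risk History

Put $\Lambda=2(d+6)\log n$, and consider dyadic cells of side $h\in[1/n,1]$. At iteration $t$, the *window* of such a cell consists of the previous $N_h=\lceil nh^{D-2}\rceil$ iterations, or of all previous iterations if there are fewer. The cell is *full* if it received at least $k_h=\lceil\Lambda/h^2\rceil$ evaluations in its window.

Let $h_t(\tau)$ be the side of the smallest full cell containing $\tau$. Let $\hat L_t(\tau)$ be the average of that cell's first $k_h$ outcomes in the window, clipped to $[0,1]$. If no such cell exists, put $h_t=2$ and $\hat L_t=0$. In every case $h_t\ge(Bn)^{-1/2}$.

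Let $\lambda_s(A)$ be the expected number of tasks selected in $A$ at iteration $s$, given everything preceding that iteration's pool.

**Lemma 1 (Local Confidence).** For any sampler there are decreasing events $\mathcal G_t$, determined before pool $t$, with $\mathbb P(\mathcal G_t)\ge1-2n^{-2}$. On $\mathcal G_t$,
$$|\hat L_t-L_t|\le4h_t,\qquad |\mu_t-\hat L_t|+\sigma_t\lesssim h_t,$$
and every non-full cell $Q$ of side $h$ satisfies
$$\sum_{s\in\text{window}}\lambda_s(Q)\lesssim\Lambda h^{-2}.\tag{3}$$

**Lemma 2 (Free Coverage).** Put $\varepsilon_t=(\Lambda/t)^{1/q}$ and $\delta_t=(\Lambda/t)^{1/(q+dm)}$. For any sampler and every dyadic $h\in[1/n,1]$, on $\mathcal G_t$,
$$|\{h_t>h\}|\lesssim(\varepsilon_t/h)^{q/m},\qquad \sup h_t\lesssim\delta_t.$$

**Lemma 3 (Evaluation Count).** In any $N_h$ consecutive iterations, a cell of side $h$ receives at most $k_h+B$ evaluations while it is not full. Consequently, for any sampler,
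$$\sum_t\sum_{i\in S_t}h_t(\tau_{t,i})^p\lesssim\Lambda n\varepsilon^p.$$

### 4.3 Two Ways for a Bonus to Fail

**Lemma 4 (Over-Exploration).** For $\kappa\in[0,1]$, we have $R_n^*\gtrsim\varepsilon^{1+\kappa}$ and $R_n(\gamma,p)\gtrsim\min\{1,\gamma\varepsilon^p\}^{1+\kappa}$.

**Lemma 5 (Starvation).** For $\kappa=0$ and $x\in[\varepsilon,\delta]$, we have $R_n(\gamma,p)\gtrsim\varphi(x)(\varepsilon/x)^{q/m}$. For $\kappa>0$, we have $R_n(\gamma,p)\gtrsim\varphi(\delta)\delta^{d+\kappa m}$.

# Supplementary Information

## A Research Background

**Selection without Exploration.** Diverse contexts can make greedy selection nearly optimal in linear bandits [4–6]. With a fixed action set, greedy selection fails on almost all discretized Lipschitz contextual instances [7]. Bayesian and mildly optimistic agents can also suffer linear regret [8]. Random pools lie between these outcomes, and Theorem 1 gives the intermediate rates.

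**Uncertainty Bonuses.** A standard deviation bonus with a logarithmic weight has strong guarantees for Gaussian priors [9]. The idea of exploring through posterior variance appears in information-directed sampling [10] and risk-seeking value functions [11]. What we add is the matching pair of bounds for all weights and powers, and the resulting thresholds.

**Proof Tools.** The benchmark exponents, local averages, counting argument and small-bump priors are familiar from nonparametric contextual bandits [12–14]. The use of confidence sets in a Bayesian analysis follows [15]. We prove the versions needed here.

## B Upper Bounds

### B.1 Proof of Lemma 1

There are at most $2n^{d+1}$ pairs $(t,Q)$. We impose three conditions.

**① Noise.** Selections are made before their noise is drawn. Hence the first $k_h$ noise terms in $Q$ from the start of a window are independent standard Gaussians, after padding with fresh ones if necessary. Their average exceeds $h$ in absolute value with probability at most $2e^{-\Lambda/2}$.

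Spatial variation contributes at most $h$, and drift at most $2h$. So the event $E_t=\{|\hat L_t-L_t|\le4h_t\text{ everywhere}\}$ holds for all $t$ with probability at least $1-n^{-4}$.

**② Counts.** Let $X_s\in[0,B]$ count the evaluations in $Q$ at iteration $s$. By convexity, the conditional mean of $e^{-X_s/B}$ is at most $e^{-\lambda_s(Q)/(2B)}$. Over a window, therefore,
$$\sum X_s\ge\tfrac12\sum\lambda_s(Q)-B\Lambda$$
except with probability $e^{-\Lambda}$. This gives (3).

**③ Posterior.** By Markov's inequality, $\mathbb P(E_t^c\mid H_{t-1})\le1/n$ except with probability $n^{-3}$. On such histories,
$$(\mu_t-\hat L_t)^2+\sigma_t^2\le16h_t^2+1/n\lesssim h_t^2.$$

Let $\mathcal G_t$ require all three conditions at all times up to $t$. A union bound completes the proof. ∎

### B.2 Proof of Lemma 2

The case $t=1$ is trivial. If the first $m+1$ candidates lie in a set $A$, one of them is selected. Thus $\lambda_s(A)\ge|A|^{m+1}$ simultaneously for all measurable $A$.

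Let $A$ be the union of the non-full cells of side $h$, so that $A\supseteq\{h_t>h\}$. The window has length at least $th^{D-2}/2$. Summing (3) over the $|A|h^{-d}$ cells of $A$ gives
$$th^{D-2}|A|^{m+1}\lesssim|A|\Lambda h^{-d-2}.$$
This is the first claim. If $A$ is nonempty, then $|A|\ge h^d$, which forces $h\lesssim\delta_t$. Taking $h=h_t(\tau)/2$ gives the second. ∎

### B.3 Proof of Lemma 3

Consider the last iteration of the block at which the cell is not full. Its window contains the earlier part of the block. That part therefore contributed fewer than $k_h$ evaluations, and this iteration adds at most $B$.

There are $h^{-d}$ cells and at most $2h^{2-D}$ blocks. So $O(\Lambda h^{-q})$ selected tasks have $h_t=2h$. Since $p<q$, the sum is at most a constant times
$$n\varepsilon^p+\sum_{\text{dyadic }h\ge\varepsilon}\Lambda h^{p-q}\lesssim\Lambda n\varepsilon^p.\qquad∎$$

### B.4 Upper Bound in Theorem 1

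We may assume $\gamma\varepsilon^p\le1$, so that $\gamma\le n$. Since $S_t$ maximizes the total score,
$$Br_t\le\sum_{i=1}^{\hat B}(L_t-f_t)_+(\tau_{t,i})+\sum_{i\in S_t}(f_t-L_t)(\tau_{t,i}).\tag{4}$$

**① Selected tasks.** Given the history and the pool, the second sum has mean $\gamma\sum_{i\in S_t}\sigma_t(\tau_{t,i})^p$. By Lemmas 1 and 3, its expected time average is $O(\Lambda\gamma\varepsilon^p+1/n)$.

**② Underestimated tasks.** Fix $\tau$ and a history satisfying condition ③ of B.1. Put $X=L_t(\tau)-\mu_t(\tau)$. On $E_t$ we have $X\le Ch_t$.

If $\gamma\sigma_t^p\ge Ch_t$, then $(X-\gamma\sigma_t^p)_+$ vanishes on $E_t$, and its conditional mean is at most $1/n$.

Otherwise $\sigma_t\lesssim\min\{h_t,(h_t/\gamma)^{1/p}\}$. The inequality $(X-b)_+\le\min\{|X|,X^2/(4b)\}$ bounds the conditional mean by
$$\min\{\sigma_t,\ \sigma_t^{2-p}/\gamma\}\lesssim\min\{h_t,\ \gamma^{-2/p}h_t^{2/p-1}\}\asymp\varphi(h_t).$$
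Thus the first sum in (4) has expectation $O\big(\mathbb E\int\varphi(h_t)+1/n\big)$.

**③ Summation over scales.** Put $\psi(x)=\varphi(x)(\varepsilon/x)^{q/m}$, $M=\max_{[\varepsilon,\delta]}\psi$ and $y=\Lambda n/t$. Work on $\mathcal G_t$.

By Lemma 2, the set $\{h_t=2h\}$ contributes $O(y^{1/m}\psi(h))$ to the integral. It is empty unless $h\lesssim y^{1/(q+dm)}\delta$. Scales below $\varepsilon$ contribute $O(\varepsilon)$ in total.

For $h>\delta$ we have $\psi(h)\le(h/\delta)^{1-q/m}M$, because $\varphi(x)/x$ is nonincreasing. This is at most $M$ if $m\le q$, and is $O(y^{1/m}M)$ if $m>q\ge3$. Each of the $O(\Lambda)$ scales above $\varepsilon$ therefore contributes $O(yM)$.

Averaging over $t$ gives $O(\varepsilon+\Lambda^3M)$. Together with ①, this proves the upper bound in (1). Taking $p=2$ and $\gamma=1/\varepsilon$ gives $\varphi\le\varepsilon$, and hence $R_n^*\lesssim\Lambda^3\varepsilon$. ∎

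### B.5 Upper Bounds in Theorem 2

Consider any score satisfying $|f_s-L_s|\lesssim h_s$ on $\mathcal G_s$. This covers $\mu_s+\gamma\sigma_s$ for fixed $\gamma$. It also covers the optimistic score $\hat L_s+4h_s$.

The first $\Lambda$ iterations and the events $\mathcal G_t^c$ contribute $O(\Lambda/n)$ to the regret. We therefore take $t\ge\Lambda$ and work on $\mathcal G_t$.

The true rank $V_t(\tau)=|\{L_t\le L_t(\tau)\}|$ is uniformly distributed, by Assumption 3. For a sufficiently large constant $C_1$, put
$$v=C_1\delta_t^\kappa,\qquad e(u)=\varepsilon_tu^{-m/q},\qquad\bar e=e(v).$$
Since $\varepsilon_t=\delta_t^{1+dm/q}$ and $q-1\ge d$,
$$v^{m+1}\bar e\lesssim\varepsilon_t^{1+\kappa}.\tag{5}$$

**① Higher ranks have finer resolution.** We claim that $h_t(\tau)\lesssim e(V_t(\tau))$ whenever $V_t(\tau)\ge v$.

Let $Q\ni\tau$ be the non-full cell of side $h=h_t(\tau)/2\lesssim\delta_t$. At least $th^{D-2}/3$ iterations $s$ in its window satisfy $s\ge t/2$. For these, Lemma 2 and the drift bound give $\|f_s-L_t\|_\infty\lesssim\delta_t$.

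Every task with $L_t<L_t(\tau)-C\delta_t$ thus scores below all of $Q$. These tasks have measure at least $V_t(\tau)/2$, by the choice of $C_1$. A candidate that outscores $m$ others is selected, so
$$\lambda_s(Q)\ge h^d\big(V_t(\tau)/2\big)^m.$$
The claim follows from (3).

**② Ordinary pools.** Let $Z_t=\{V_t<2v\}$, and let $F_t$ be the event that at least $m+1$ candidates lie in $Z_t$. Pair each $i\in S_t^*\setminus S_t$ with a distinct $j\in S_t\setminus S_t^*$. Write $L_i,V_i$ for a candidate's risk and rank.

Candidate $j$ scores at least as high as $m$ others, whose risks are therefore at most $L_j+C\delta_t$. If $V_j<v$, all these $m+1$ candidates lie in $Z_t$. Outside $F_t$ we thus have $V_j\ge v$.

Also $0\le L_i-L_j\lesssim\delta_t$, so $V_j\le V_i\le2V_j$. Applying ① to both candidates gives $L_i-L_j\lesssim e(V_i)$. The remaining $m-1$ candidates outside $S_t^*$ have risk at most $L_i$.

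Condition on $V_i=u$, apply Assumption 3 to $j$, and sum over the choices of indices. The expected regret outside $F_t$ is at most a constant times
$$\int_0^1e(u)^{1+\kappa}u^{m-1}\,du\lesssim\varepsilon_t^{1+\kappa}.$$
The integral converges because $1+\kappa<q$.

**③ Pools with many easy tasks.** We have $\mathbb P(F_t)\lesssim v^{m+1}$. Given any one candidate, $F_t$ has probability $O(v^m)$. Since $r_t\lesssim\sum_ih_t(\tau_{t,i})$, the expected regret on $F_t$ is at most a constant times
$$v^{m+1}\bar e+v^m\int h_t\mathbf 1\{h_t>\bar e\}.$$

By Lemma 2, the integral is bounded by $O(\Lambda)$ terms of order $h(\varepsilon_t/h)^{q/m}$, with $\bar e\lesssim h\lesssim\delta_t$. This expression is a power of $h$, so it is largest at an endpoint. The integral is therefore $O(\Lambda(v\bar e+\delta_t^{d+1}))$. With (5),
$$\mathbb E[r_t\mathbf 1_{\mathcal G_t}]\lesssim\Lambda\big(\varepsilon_t^{1+\kappa}+\delta_t^{d+1+\kappa m}\big).$$
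Both terms are powers of $\Lambda/t$ with exponent below one. Averaging over $t$ proves the bound on $R_n(\gamma,1)$.

**④ The optimal benchmark.** For the optimistic score, $r_t\lesssim\sum_{j\in S_t}h_t(\tau_{t,j})$. This allows us to improve step ③. Fix a range $t_0\le t<2t_0$. The values of $v$ and $\bar e$ vary on it only by constant factors.

Selected tasks with $h_t\le C\bar e$ contribute $O(t_0v^{m+1}\bar e)$ in expectation on the events $F_t$. By ①, all other selected tasks lie in $Z_t$. They have $h_t=2h$ with $\bar e\lesssim h\lesssim\delta_{t_0}$.

For each such $h$, cut the range into $O(h^{2-D})$ blocks of at most $N_h$ iterations. Consider a block starting at $s$. Risks vary by $O(h)$ within a cell and a block. By Assumption 3, every cell that meets some $Z_t$ during the block lies in $\{V_s\le Cv\}$.

There are $O(vh^{-d})$ such cells. Lemma 3 then allows $O(v\Lambda h^{-q})$ selections of this kind in the range. Their total contribution is at most a constant times
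$$\sum_{h\gtrsim\bar e}v\Lambda h^{1-q}\lesssim v\Lambda\bar e^{\,1-q}\asymp t_0v^{m+1}\bar e.$$
Use (5) and step ②, and sum over dyadic $t_0$. This gives $R_n^*\lesssim\Lambda\varepsilon^{1+\kappa}$. ∎

## C Lower Bounds

Both constructions place an independent hidden variable $z_Q$ in each of certain cells $Q$ of side $h$. Let $g(\tau)\le h/2$ be the distance from $\tau$ to the boundary of its cell. The hidden part of the risk is $\chi_tz_Qg$, or half of it, where $|z_Q|\le1$.

In the frozen case there is one epoch, of length $N=n$, and $\chi_t=1/2$.

In the moving case, epochs have length $N=\lfloor nh\rfloor$, and the hidden variables are redrawn in each epoch. At position $i$ of an epoch, put $\chi_t=\min\{i,N-i\}/N$. Put $\chi_t=0$ after the last complete epoch. The drift is at most $h/(2N)\le1/n$.

In both cases $\chi_t\le1/2$ and $N\le nh^{D-2}$. Call $t$ *active* if $\chi_t\ge1/4$. A constant fraction of the iterations are active.

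### C.1 Proof of Lemma 4

**① A terraced landscape.** Take a dyadic $h\asymp\varepsilon$ with $nh^q$ a sufficiently small constant. Take a dyadic $\Delta\in[h,1/64]$. Let $w$ be the smaller of $1/16$ and the dyadic number in $[2\Delta^\kappa,4\Delta^\kappa)$.

Cut $\mathcal T$ along the first coordinate into slabs of width $w$, alternately *terraces* and *ramps*. Let $b$ start at zero, stay constant on terraces, and rise with slope $1/2$ on ramps.

Tile the terraces with cubes of side $\Delta$. Let $G(\tau)$ be the distance to the boundary of the cube containing $\tau$, with $G=0$ on ramps. Mark half of the cubes of each terrace, and divide the marked cubes into cells of side $h$. With uniform signs $z_Q$, put
$$L_t=b+\tfrac12G+\tfrac12\chi_tz_Qg,$$
omitting the last term outside the marked cubes. Since $g\le G$, this function takes values in $[0,1]$. It is 1-Lipschitz.

To check the margin, split each cube into $2d$ pieces according to the nearest face. On each piece, $L_t$ increases away from that face with slope at least $1/4$. Its conditional density in a cube is therefore at most $8d/\Delta$. An interval of length $s\le1$ meets the values of at most $2s/w+3$ terraces. Its preimage has measure at most
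$$2s+(2s+3w)\min\{1,8ds/\Delta\}\le C_ds^\kappa.$$

**② The signs remain uncertain.** Fix $Q$ and an epoch, and condition on all other signs. At most $\hat BNh^d$ evaluations fall in $Q$ during the epoch, in expectation. Each contributes at most $h^2/32$ to the KL divergence between the histories under $z_Q=\pm1$. The total is at most $1/8$ by the choice of $h$.

By Pinsker's inequality, the total variation distance is at most $1/4$. Every guess of $z_Q$ thus errs with probability at least $3/8$.

The posterior variance of a sign is at least twice its posterior error probability, and is at most one. Its mean is therefore at least $3/4$, so $\operatorname{Var}(z_Q\mid H_{t-1})\ge1/2$ with probability at least $1/2$.

**③ Pools that test one sign.** At an active iteration, consider pools of the following form.

- Candidate 1 lies in a cell $Q$ with first coordinate in $[3/8,5/8]$. It has $g\ge h/10$ and $G_1\in[\Delta/10,\Delta/5]$.
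- Candidate 2 lies in an unmarked cube of the same terrace, with $G_2-G_1\in I$.
- Another $m-1$ candidates have first coordinate below $1/8$.
- The remaining $B-1$ have first coordinate above $7/8$.

Here $G_i$ is the value of $G$ at candidate $i$. The last two groups lie below and above the terrace in risk, respectively, by at least $1/32$. Candidates 1 and 2 therefore compete for the last place in $S_t^*$. For both choices of $(\Delta,I)$ below, these pools have probability $\gtrsim w\asymp\Delta^\kappa$.

*Any sampler.* Take $\Delta=h$ and $I=[-h/100,h/100]$. The risk difference between candidates 1 and 2 has sign $z_Q$ and size at least $3h/400$. By ②, the sampler misses $S_t^*$ with probability at least $3/8$. Hence $R_n^*\gtrsim h^{1+\kappa}$.

*The $(\gamma,p)$-sampler.* Assume $\gamma>0$. Take $I=[\Delta/10,\Delta/5]$, with $\Delta$ the largest dyadic number at most $\min\{1/64,\gamma(h/120)^p\}$. If $\Delta<64h$, the claim follows from the preceding bound.

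Otherwise the risk of candidate 2 exceeds that of candidate 1 by at least $\Delta/40$. By ②, with probability at least $1/2$, candidate 1 has $\sigma_t\ge h/120$ and hence a bonus of at least $\Delta$. Candidate 2 has no bonus. It is then outscored by candidate 1 and by the $B-1$ high candidates, so it is discarded. The regret is $\gtrsim\Delta^{1+\kappa}$. ∎

### C.2 Proof of Lemma 5

**① A basin with improbable peaks.** Take $x\in[\varepsilon,\delta]$, with $x=\delta$ if $\kappa>0$. For a sufficiently small constant $c$, put
$$h=cx,\qquad r_0=h\left\lfloor\frac{(\varepsilon/x)^{q/(dm)}}{x}\right\rfloor,\qquad r_1=\min\{1/2,\,4h^{\kappa/d}\},\qquad a=\frac1{64}.$$
The integer part is at least one, and equals one when $x=\delta$. We have
$$r_0^d\asymp(\varepsilon/x)^{q/m},\qquad nh^qr_0^{dm}\le c,\qquad r_0+h\le r_1/2.$$

Tile the *basin* $[0,r_0]^d$ with cells of side $h$. On a cell $Q$, put $L_t=(a+\chi_tz_Q)g$, where $z_Q$ is Bernoulli with mean
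$$\pi=\tfrac18(a/8)^2(1+\gamma h^{p-1})^{-2/p}.$$

Outside the basin, $L_t$ is a known piecewise linear function of $r=\|\tau\|_\infty$. It rises from $0$ to $ah$ on $[r_0,r_0+h]$. It rises from $ah$ to $2ah$ on the *shelf* $[r_0+h,r_1]$. It has slope $a$ beyond $r_1$. Assumption 1 holds, and the shelf has measure $\asymp h^\kappa$.

If $\kappa>0$, the basin is a single cell. The risk values off the shelf then have density $O(1)$, and those on the shelf have density $O(h^{\kappa-1})$. Assumption 3 follows from $\min\{h^\kappa,h^{\kappa-1}s\}\le s^\kappa$.

**② Unconvincing cells are rarely evaluated.** Call $Q$ *starved* when the posterior probability $\pi_t$ of $z_Q=1$ is at most $8\pi$. Throughout a starved cell,
$$f_t\le\frac{ah}2+\frac{\pi_th}4+\gamma(h\sqrt{\pi_t})^p<ah.$$
Every task with $r\ge r_0+h$ scores at least $ah$. So a task in $Q$ is selected only if $m$ other candidates have $r<r_0+h$. Hence $\lambda_t(Q)\lesssim h^dr_0^{dm}$.

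**③ Real peaks remain starved.** Fix $Q$ and an epoch, and condition on all other hidden variables. Let $W$ be the likelihood ratio of $z_Q=1$ against $z_Q=0$. It involves only evaluations in $Q$ during this epoch, and the posterior odds are $\pi W/(1-\pi)$.

Stop at the end of the first iteration with $W>4$. Until then $Q$ is starved. Under $z_Q=0$, the ratio $W$ is a nonnegative martingale of mean one, so stopping has probability at most $1/4$.

By ②, the KL divergence between the two stopped histories is $O(Nh^{d+2}r_0^{dm})=O(c)$. This is at most $1/8$ for small $c$. By Pinsker's inequality, stopping has probability at most $1/2$ under $z_Q=1$.

At every iteration of the epoch, therefore, $Q$ has a peak and is starved with probability at least $\pi/2$.

**④ The missed risk.** Suppose this holds at an active iteration. Consider pools with candidate 1 in $Q\cap\{g\ge h/4\}$, with $m$ candidates on the shelf, and with the other $B-1$ beyond it. These pools have probability $\gtrsim h^{d+\kappa m}$.

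Candidate 1 has the lowest score and is discarded, while at least one shelf candidate is selected. Exchanging the two raises the selected risk by at least $h/16-2ah=h/32$.

Summing over the $(r_0/h)^d$ cells gives regret $\gtrsim\pi h\,r_0^d\,h^{\kappa m}$. Both claims follow because $\pi h\gtrsim\varphi(x)$. ∎

## D Completing the Proofs

**Theorem 1.** Combine B.4 with Lemmas 4 and 5 at $\kappa=0$. ∎

**Corollary 1.** Write $\gamma=\beta\varepsilon^{1-p}$ and $\xi=2/p-1-q/m$. Then $\xi\le0$ exactly when $p\ge2m/(m+q)$.

At $\beta=1$, the expression maximized in (1) is of order $\varepsilon(x/\varepsilon)^\xi$. This proves optimality when $\xi\le0$.

When $\xi>0$, Lemma 4 and Lemma 5 at $x=\delta$ give, for every $\beta\ge0$,
$$R_n(\gamma,p)\gtrsim\min\{1,(1+\beta)\varepsilon\}+\frac{\varepsilon(\delta/\varepsilon)^\xi}{(1+\beta)^2}\gtrsim\min\{1,\varepsilon(\delta/\varepsilon)^{\xi/3}\}.$$
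This exceeds $\varepsilon$ by a power of $n$.

For $p=1$, the maximum in (1) equals $(1+\gamma)^{-2}\max\{\varepsilon,\delta^{d+1}\}$, which gives (2). We have $\delta^{d+1}\le\varepsilon$ exactly when $m\le q$. For $m>q$, minimizing (2) over $\gamma$ gives $(\varepsilon^2\delta^{d+1})^{1/3}$, as in Table 1. ∎

**Theorem 2.** Section B.5 gives the upper bounds. Lemma 4 gives the lower bound on $R_n^*$. Lemmas 4 and 5 give, uniformly in $\gamma$,
$$R_n(\gamma,1)\gtrsim\min\{1,(1+\gamma)\varepsilon\}^{1+\kappa}+\frac{\delta^{d+1+\kappa m}}{(1+\gamma)^2}.$$
This matches the upper bound for fixed $\gamma$.

The inequality $\delta^{d+1+\kappa m}\le\varepsilon^{1+\kappa}$ is equivalent to $m(d-\kappa D)\le q(d-\kappa)$. If it fails, then $\delta^{d+1+\kappa m}=n^\omega\varepsilon^{1+\kappa}$ for some $\omega>0$. The first term above then exceeds $\varepsilon^{1+\kappa}$ by a power of $n$ when $1+\gamma\ge n^{\omega/3}$, and the second does so otherwise. ∎
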